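\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Ot}{\widetilde O}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathcal F}
\begin{document}

\title{The Exact Minimax Regret of Distribution-Free Sequential Estimation of a Mean under Bounded Kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve, to second order, the minimum risk point estimation problem for the mean of a population that is known only to have kurtosis at most $K\ge3$. Let the cost $c$ of an observation tend to zero, with the standard deviation confined to a range that expands slowly to $(0,\infty)$. The minimax regret over all stopping rules and all estimators is then $(5K-9)c/12+o(c)$. For accelerated procedures, which fix the final sample size after seeing at most a proportion $\rho$ of the sample, the constant becomes $(K-1)/(4\rho)+(K-3)/6$. Gamma populations (normal ones if $K=3$) are least favorable. An explicit scheme with three sampling operations attains the constant, whereas no stopping rule attains it with the sample mean. In the same asymptotic setting, the minimax regret over all log-concave populations is $3c+o(c)$, and guaranteeing a small mean squared error over these populations has a minimax cost of $11+o(1)$ extra observations.
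\end{abstract}

\section{Introduction}

When a population variance is unknown, no sample size chosen in advance can balance the error in estimating the mean against the cost of sampling. Robbins (1959) proposed to learn the right size sequentially, and a basic question since then has been how much this learning must cost.

Let $X_1,X_2,\dots$ be i.i.d.\ with distribution $F$, mean $\mu$ and variance $\sigma^2>0$. Put $Z_i=(X_i-\mu)/\sigma$, and write $\gamma=E[Z_1^3]$ for the skewness and $\kappa=E[Z_1^4]$ for the kurtosis. In minimum risk point estimation (MRPE), one takes $N$ observations, reports $\hat\mu$, and loses $A(\hat\mu-\mu)^2+cN$. With $a=\sqrt{A/c}$, the optimal fixed sample size for the sample mean is $n^*=a\sigma$, and its risk is $2cn^*$. We measure the \emph{regret} in units of $c$:
\begin{equation}\label{regret1}
\omega(F)=a^2E_F[(\hat\mu-\mu)^2]+E_F[N]-2n^*.
\end{equation}

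For normal populations, Starr and Woodroofe (1969) showed that Robbins' rule has bounded regret, and Woodroofe (1977) found the limit $1/2$. Hall (1981, 1983) and Mukhopadhyay (1996) reduced the number of \emph{sampling operations}, that is, the number of times that data are collected and evaluated. Hu and Zhuang (2022) gave a general scheme that samples $k$ at a time up to a proportion $\rho$ of the final size and then takes one last batch. Its regret for a normal mean tends to $1/(2\rho)$.

For unspecified populations, Ghosh and Mukhopadhyay (1979) and Chow and Yu (1981) proved first-order risk efficiency, and Chow and Martinsek (1982) proved bounded regret. Under higher moment and nonlattice conditions, Martinsek (1983) found that the stopped sample mean has
\begin{equation}\label{mart}
\omega(F)\to\tfrac14(\kappa-1)+3-\kappa+2\gamma^2;
\end{equation}
see also Aras and Woodroofe (1993) and Liu and Wang (2000). Woodroofe (1985) obtained local minimax lower bounds over all stopping rules, with the estimator fixed to be the sample mean.

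That restriction matters. A bias of order $1/n^*$ changes the regret by a constant, and this is why \eqref{mart} can be negative. Takada (1992) obtained negative regret even in the normal case, at one value of the mean. Second-order optimality for more general estimators has been studied in parametric families, for example by Okamoto, Amari and Takeuchi (1991) and Tahir (1994). To our knowledge, the smallest regret that can be guaranteed over a nonparametric class, when both the stopping rule and the estimator are free, has not been found.

In this paper we find it for the class $\CC_K$ of all distributions with $\kappa\le K$, and for the class $\LL$ of all distributions with a log-concave density. A kurtosis bound is also the assumption of Hickernell et al.\ (2013) for guaranteed Monte Carlo estimation. For a class $\CC$, let
\[
\CC[a]=\{F\in\CC:\ 1/\log a\le\sigma\le\log a\}.
\]
Every member of $\CC$ eventually lies in $\CC[a]$, and Section 3 explains why $\sigma$ cannot be left unrestricted in $\CC_K$. For fixed $K\ge3$ and $0<\rho\le1$, we prove the following as $a\to\infty$.
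\begin{itemize}
\item[(i)] Among procedures that fix $N$ after at most $\rho N$ observations, the minimax regret over $\CC_K[a]$ tends to
\[
\frac{K-1}{4\rho}+\frac{K-3}{6}.
\]
The case $\rho=1$ covers all sequential procedures. Over $\LL[a]$ the limit is $2/\rho+1$.
\item[(ii)] Three sampling operations attain these values. No moment beyond the fourth and no nonlattice condition is needed.
\item[(iii)] With the sample mean, every stopping rule has maximum regret at least $(5K+3)/4+o(1)$ over $\CC_K[a]$. This is more than three times the optimum $(5K-9)/12$.
\item[(iv)] If the mean squared error must be at most $1/a$ throughout $\LL[a]$, the minimax expected oversampling tends to $8/\rho+3$.
\end{itemize}
In particular, the normal-theory constant $1/(2\rho)$ of Hu and Zhuang is the exact minimax regret over all populations with kurtosis at most $3$.

The constant in (i) has a simple source. An exponential tilt of $F$ changes its skewness at a rate proportional to $\kappa-3-\frac32\gamma^2$. A bias can lower the regret at shapes through which the tilt passes, but not uniformly along a shape at which it stays. Gamma distributions keep their shape, and the most skewed of them in $\CC_K$ has $\gamma^2=2(K-3)/3$. At any larger absolute skewness the rate is negative throughout $\CC_K$, and a soft-thresholded skewness correction removes the excess regret there.

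Our lower bound builds on the sequential information inequality of Wolfowitz (1947), the van Trees inequality (Gill and Levit, 1995), and the fixed-sample second-order minimax theory of Levit (1980) and Bickel (1981). The construction borrows median-of-means estimation (Nemirovsky and Yudin, 1983) and the old device of leaving an observation out to avoid bias (see Mickey, 1959).

Section 2 presents the general scheme and a general lower bound. Sections 3 and 4 apply them to MRPE and to bounded risk point estimation. The proofs are in Section 5, and Section 6 has some closing remarks.

\section{The General Three-Stage Sampling Scheme $\mathcal M(\rho,\beta,d)$}

To treat both applications at once, we use the loss of Chow and Yu (1981). Fix $\delta>0$ and define
\begin{equation}\label{regret}
n^*=a\sigma^\delta,\qquad \omega(F)=(n^*/\sigma)^2E_F[(\hat\mu-\mu)^2]+E_F[N]-2n^*.
\end{equation}
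For $\delta=1$ this is \eqref{regret1}.

Let $X_0$ be an independent uniform variable on $(0,1)$, used for randomization, and let $\FF_n$ be generated by $X_0,\dots,X_n$. A \emph{procedure} is a stopping time $N\ge1$ together with an $\FF_N$-measurable estimator $\hat\mu$. Both may depend on $a$. The procedure is \emph{$\rho$-accelerated} if there is a stopping time $T\le\rho N$ such that $N$ is $\FF_T$-measurable. Write $\mathcal A_\rho$ for the set of these procedures. It contains the schemes of Hu and Zhuang (2022) for every $k$, and $\mathcal A_1$ contains all procedures.

For large $a$, put
\[
\ell=\log a,\qquad m=\lceil a^{2/3}\rceil,\qquad m'=\lceil a^{3/4}\rceil,\qquad L=a^{1/20},
\]
and let $g$ be the least odd integer with $g\ge\ell^2$. The \emph{robust variance} of $n$ observations is the median of the unbiased sample variances of $g$ disjoint blocks of size $\lfloor n/g\rfloor$, projected onto $[\ell^{-2},\ell^2]$. Let $\Phi(x)=x^{\delta/2}$ for $0\le x\le1+\ell^{-2}$, and continue $\Phi$ along its tangent line for larger $x$. Given a constant $d$, sampling proceeds as follows.

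\emph{Stage 1.} Observe $X_1,\dots,X_m$, with robust variance $s_1^2$. Set
\[
n_1=as_1^\delta,\qquad T=\lfloor\rho(1-\ell^{-1})n_1\rfloor .
\]
Since $n_1\ge a\ell^{-\delta}$, we always have $T\ge m+m'$ when $a$ is large.

\emph{Stage 2.} Observe $X_{m+1},\dots,X_T$, with unbiased sample variance $V$. Set
\begin{equation}\label{N}
N=\max\left\{\lfloor T/\rho\rfloor+1,\ \lfloor n_1\Phi(V/s_1^2)+d+X_0\rfloor\right\}.
\end{equation}

\emph{Stage 3.} Observe $X_{T+1},\dots,X_N$.

The estimator has two parts. The first is a weighted mean in which no weight depends on the observation that it multiplies. Let $V_i$ be $V$ recomputed without $X_i$, and let $s_2^2$ be the robust variance of $X_{m+1},\dots,X_{m+m'}$. Define
\begin{equation}\label{w}
w_i=\begin{cases}
(as_2^\delta)^{-1}, & i\le m,\\[2pt]
n_1^{-1}\left\{1-\frac\delta2\left(V_i/s_1^2-1\right)\right\}, & m<i\le T,\\[2pt]
(N-T)^{-1}\bigl(1-\sum_{j\le T}w_j\bigr), & T<i\le N.
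\end{cases}
\end{equation}
Thus the last batch brings the sum of the weights to one.

The second part is a deliberate bias. Let $\tilde\mu$ be the median of $X_1,\dots,X_g$, and project each of $X_{g+1},\dots,X_m$ onto $[\tilde\mu-L,\tilde\mu+L]$. Compute the standard deviation and the skewness of the empirical distribution of these projected values, taking the skewness to be zero if they coincide. Project the former onto $[1/(2\ell),2\ell]$ and the latter onto $[-\ell,\ell]$, and call the results $s_0$ and $\hat\gamma$. Let $\beta$ be a function, possibly depending on $a$, with
\begin{equation}\label{beta}
\beta(0)=0,\qquad 0\le\beta'\le1,\qquad |\beta'(x)-\beta'(y)|\le\ell|x-y|.
\end{equation}
Our estimator is
\begin{equation}\label{est}
\hat\mu=\sum_{i=1}^Nw_iX_i+a^{-1}s_0^{1-\delta}\beta(\hat\gamma).
\end{equation}
We denote this procedure by $\mathcal M(\rho,\beta,d)$. It belongs to $\mathcal A_\rho$. Both general theorems involve the quantity
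\[
U=\delta^2\left(\frac{\kappa-1}{4\rho}+\frac{\gamma^2}{4}\right).
\]

\begin{theorem}\label{upper}
Fix $K$, $d$, $\delta>0$ and $0<\rho\le1$, and assume \eqref{beta}. For the scheme $\mathcal M(\rho,\beta,d)$, uniformly over $F\in\CC_K[a]$ as $a\to\infty$:
\begin{enumerate}
\item[(i)] Second-Order Efficiency: $E_F[N]-n^*=O(1)$. If $\delta=2$, then $E_F[N]-n^*=d+o(1)$.
\item[(ii)] Regret:
\[
\omega(F)\le U+\beta(\gamma)^2-(\delta-1)\gamma\beta(\gamma)+2\beta'(\gamma)\left(\kappa-3-\tfrac32\gamma^2\right)+o(1).
\]
\end{enumerate}
\end{theorem}

For the lower bound, let $\nu$ be a $\sigma$-finite measure on the line with at least three support points, and consider the family
\begin{equation}\label{family}
dF_\theta(x)=\exp\{\theta_1x+\theta_2x^2-\Lambda(\theta)\}\,d\nu(x),\qquad\theta\in\Theta.
\end{equation}
Here $\Theta$ is a compact rectangle in the interior of the natural parameter space. Write $\partial=\partial/\partial\theta_1$. Let $\pi$ be a continuously differentiable probability density on $\Theta$ that is positive in the interior, vanishes on the two edges where $\theta_1$ is extreme, and satisfies $\int(\partial\pi)^2/\pi<\infty$. Put
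\begin{equation}\label{q}
q=\sigma^{-1}\partial\log(\pi\sigma^{\delta-2})=\sigma^{-1}\partial\log\pi+\tfrac12(\delta-2)\gamma .
\end{equation}

\begin{theorem}\label{lower}
Fix $\delta>0$ and $0<\rho\le1$, and take any procedure in $\mathcal A_\rho$ for each $a$.
\begin{enumerate}
\item[(i)] For every family \eqref{family} and prior $\pi$ as above,
\[
\liminf_{a\to\infty}\int\omega(F_\theta)\,\pi\,d\theta\ge\int(U-q^2)\,\pi\,d\theta .
\]
\item[(ii)] For every $K\ge3$,
\[
\liminf_{a\to\infty}\ \sup_{F\in\CC_K[a]}\omega(F)\ge\frac{\delta^2(K-1)}{4\rho}+\frac{(2\delta-1)(K-3)}{6}.
\]
The bound with $K=9$ also holds for the supremum over $\LL[a]$.
\end{enumerate}
\end{theorem}

\section{Minimum Risk Point Estimation for an Unspecified Population}

We return to \eqref{regret1}, so that $\delta=1$ and $a=\sqrt{A/c}$. Let $\gamma_K=\sqrt{2(K-3)/3}$ and
\begin{equation}\label{betaK}
\beta_K(x)=\frac12\int_0^x\min\left\{1,\ \ell(|y|-\gamma_K)^+\right\}dy .
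\end{equation}
This is one half of the soft-threshold function at $\gamma_K$, with its corners rounded. It is the only place where $K$ enters the procedure. The next theorem is our main result.

\begin{theorem}\label{main}
Fix $K\ge3$ and $0<\rho\le1$. As $c\to0$:
\begin{enumerate}
\item[(i)] Bounded Kurtosis:
\[
\inf_{\mathcal A_\rho}\ \sup_{F\in\CC_K[a]}\omega(F)\ \longrightarrow\ \frac{K-1}{4\rho}+\frac{K-3}{6}.
\]
\item[(ii)] Log-Concave Populations:
\[
\inf_{\mathcal A_\rho}\ \sup_{F\in\LL[a]}\omega(F)\ \longrightarrow\ \frac2\rho+1 .
\]
\item[(iii)] Attainment: The schemes $\mathcal M(\rho,\beta_K,0)$ and $\mathcal M(\rho,\beta_9,0)$ attain the limits in (i) and (ii), respectively.
\end{enumerate}
\end{theorem}

The least favorable priors in the proof concentrate near gamma distributions of shape $6/(K-3)$, or on normal distributions if $K=3$. For log-concave populations they concentrate near the negative exponential. The price of acceleration over $\CC_K$ is exactly $(\rho^{-1}-1)(K-1)/4$, and sampling operations beyond the third bring no gain at this order.

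Neither the new estimator nor the third operation can be dropped. For $\rho=1$, part (i) below is a bound of the type due to Woodroofe (1985). We include it for comparison.

\begin{theorem}\label{classical}
Fix $K\ge3$ and $0<\rho\le1$. As $c\to0$:
\begin{enumerate}
\item[(i)] Any procedures in $\mathcal A_\rho$ with $\hat\mu=\bar X_N$ have maximum regret at least $(K-1)/(4\rho)+K+1+o(1)$ over $\CC_K[a]$, and at least $2/\rho+2+o(1)$ over $\LL[a]$.
\item[(ii)] For any two-stage procedures with nonrandom pilot size, the maximum regret over either class tends to infinity.
\end{enumerate}
\end{theorem}

Table 1 lists some values from the two theorems.

\begin{table}[h]
\centering\small
\caption{Limiting minimax regret over $\CC_K[a]$, and the lower bound for the sample mean}
\medskip
\begin{tabular}{clcccc}\hline
$K$ & Least favorable shape & $\rho=1$ & $\rho=0.8$ & $\rho=0.5$ & $\bar X_N$, $\rho=1$\\\hline
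3 & normal & 0.5 & 0.625 & 1 & 4.5\\
6 & $\chi^2_4$ & 1.75 & 2.0625 & 3 & 8.25\\
9 & negative exponential & 3 & 3.5 & 5 & 12\\
15 & $\chi^2_1$ & 5.5 & 6.375 & 9 & 19.5\\\hline
\end{tabular}
\end{table}

Some restriction on $\sigma$ is necessary in Theorem \ref{main}(i). Fix $c$ and a procedure with finite regret at $N(0,1)$. Some event $\{N=n,|\hat\mu|\le C\}$ has probability $p>0$ there. Under $\frac12N(0,1)+\frac12N(x,1)$, which lies in $\CC_3$, the same event has probability at least $2^{-n}p$. The risk therefore grows at least quadratically in $x$, while $n^*$ grows linearly. Hence the supremum of the regret over all of $\CC_K$ is infinite.

\section{Bounded Risk Point Estimation for an Unspecified Population}

Suppose now that the mean squared error must not exceed a prescribed level $b^2$. With $\sigma$ known, the sample mean needs $n^*=\sigma^2/b^2$ observations. We therefore take $\delta=2$ and $a=b^{-2}$. Define the minimax oversampling by
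\[
\eta(\CC,\rho,b)=\inf\ \sup_{F\in\CC[a]}\left(E_F[N]-n^*\right),
\]
where the infimum is over the procedures in $\mathcal A_\rho$ such that
\begin{equation}\label{mse}
E_F[(\hat\mu-\mu)^2]\le b^2\quad\text{for every }F\in\CC[a].
\end{equation}

\begin{theorem}\label{bounded}
Fix $K\ge3$ and $0<\rho\le1$. As $b\to0$:
\begin{enumerate}
\item[(i)] Log-Concave Populations: $\eta(\LL,\rho,b)\to8/\rho+3$.
\item[(ii)] Bounded Kurtosis:
\[
\frac{K-1}{\rho}+\frac{K-3}{2}+o(1)\le\eta(\CC_K,\rho,b)\le\frac{K-1}{\rho}+K-3+o(1).
\]
In particular, $\eta(\CC_3,\rho,b)\to2/\rho$.
\item[(iii)] Attainment: Let $\beta(x)=x/2$, and let $d$ exceed the constant in (i), or the upper constant in (ii). Then $\mathcal M(\rho,\beta,d)$ satisfies \eqref{mse} on the corresponding class for all sufficiently small $b$, and $E_F[N]-n^*\to d$ uniformly on that class.
\end{enumerate}
\end{theorem}

\section{Proofs}

For any procedure, put
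\[
Y=n^*(\hat\mu-\mu)/\sigma,\qquad S=\sum_{i=1}^NZ_i,\qquad R=Y-S.
\]
If the regret is finite, Wald's identities give $E[S]=0$ and $E[S^2]=E[N]$. Consequently,
\begin{equation}\label{id}
\omega(F)=E[R^2]+2\left(E[YS]-n^*\right).
\end{equation}
Both the upper and the lower bound start from this identity.

\subsection{Proof of Theorem \ref{upper}}

All estimates in this subsection are uniform over $\CC_K[a]$. The notation $\Ot(x)$ means $O(x\ell^p)$ for some constant $p$. A quantity is \emph{negligible} if it is $O(a^{-p})$ for every $p$, and an event is negligible if its probability is. Note that $\gamma^2\le\kappa\le K$. Write
\[
t=T-m,\qquad r=\sigma^2/s_1^2,\qquad\Delta=V/\sigma^2-1,\qquad\Delta_i=V_i/\sigma^2-1 .
\]
Then $n^*=n_1r^{\delta/2}$ and $\sum_i\Delta_i=t\Delta$. Each of $n^*$, $n_1$ and $t$ is always within a factor $\Ot(1)$ of $a$. Given $\FF_m$, the second stage is an i.i.d.\ sample of fixed size $t$, so
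\begin{equation}\label{Delta}
E[\Delta\mid\FF_m]=0,\qquad E[\Delta^2\mid\FF_m]=\frac{\kappa-1}{t}+\frac{2}{t(t-1)} .
\end{equation}

\begin{lemma}\label{conc}
For a constant $C=C(K)$, each of the following holds outside a negligible event:
\[
|r-1|\le C\ell a^{-1/3},\quad|\sigma^2/s_2^2-1|\le C\ell a^{-3/8},\quad|\tilde\mu-\mu|\le2\sigma,\quad\Delta\ge-\ell^{-2}.
\]
\end{lemma}

\begin{proof}
The sample variance of $j\ge3$ observations has variance at most $K\sigma^4/j$. By Chebyshev's inequality, it is within $2\sigma^2\sqrt{K/j}$ of $\sigma^2$ with probability at least $3/4$. By Hoeffding's inequality, the median of $g$ independent copies misses this interval with probability at most $e^{-g/8}$, which is negligible. Projection onto an interval containing $\sigma^2$ cannot increase the error. This proves the first two claims, and the same argument proves the third.

Given $\FF_m$, $V/\sigma^2$ is a $U$-statistic with the nonnegative kernel $(Z_1-Z_2)^2/2$, which has mean $1$ and second moment $(\kappa+3)/2$. As in Hoeffding (1963), write it as an average of means of $\lfloor t/2\rfloor$ independent terms. Jensen's inequality, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and Chernoff's method give
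\[
P(\Delta<-x\mid\FF_m)\le\exp\{-\lfloor t/2\rfloor x^2/(K+3)\}.
\]
Take $x=\ell^{-2}$.
\end{proof}

Let $G_1\in\FF_m$ be the first event of Lemma \ref{conc}, and let $G=G_1\cap\{\Delta\ge-\ell^{-2}\}$. By \eqref{Delta},
\begin{equation}\label{bad}
E[(2+\Delta)^2;G^c]\le O(1)P(G_1^c)+4P(\Delta<-\ell^{-2}),
\end{equation}
which is negligible. On $G_1$ we have
\begin{equation}\label{t}
t/n^*=\rho(1-\ell^{-1})+\Ot(a^{-1/3}),\qquad n^*-t\ge n^*/(2\ell).
\end{equation}

On $G$ we have $n_1\Phi(r)=n^*$, and both $r$ and $V/s_1^2=r(1+\Delta)$ are at least $1-2\ell^{-2}$. Throughout $[1-2\ell^{-2},\infty)$ we have $\Phi'=\frac\delta2\{1+O(\ell^{-2})\}$. By the mean value theorem, the second entry in \eqref{N} is at least $n^*\{1-O(\ell^{-2})\}$, so it exceeds the first entry. Hence, on $G$,
\begin{equation}\label{Nexp}
\begin{split}
N&=n^*+\tfrac\delta2n^*\Delta\{1+O(\ell^{-2})\}+O(1),\\
N-T&\ge\{1-O(\ell^{-1})\}(n^*-t).
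\end{split}
\end{equation}

Since $\Phi'$ is Lipschitz on $[1/2,\infty)$ and $n_1r\Phi'(r)=\delta n^*/2$ on $G$, we also have $N=n^*+\frac\delta2n^*\Delta+O(n^*\Delta^2+1)$ there. Everywhere, $N\le\Ot(a)(2+\Delta)$. Thus \eqref{Delta}--\eqref{t} give $E[N]=n^*+O(1)$. If $\delta=2$, then on $G$ we have $N=\lfloor aV+d+X_0\rfloor$, and this last variable has mean exactly $n^*+d$. With \eqref{bad}, this proves part (i).

For part (ii), write $Y=Y_0+\Psi$ and $R=R_0+\Psi$, where
\[
Y_0=n^*\sum_{i=1}^Nw_iZ_i,\qquad R_0=\sum_{i=1}^N(n^*w_i-1)Z_i,\qquad\Psi=(s_0/\sigma)^{1-\delta}\beta(\hat\gamma).
\]

\begin{lemma}\label{R0}
We have $E[R_0^2]\le U+o(1)$, $E[R_0]=0$ and $E[Y_0S]=n^*$.
\end{lemma}

\begin{proof}
Split $R_0=R_1+R_2+R_3$ according to the three stages.

\emph{First stage.} Since $s_2$ is independent of $X_1,\dots,X_m$, Lemma \ref{conc} gives
\begin{equation}\label{R1}
E[R_1^2]=mE\left[\{(\sigma/s_2)^\delta-1\}^2\right]=\Ot(a^{-1/12}).
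\end{equation}

\emph{Second stage.} For $m<i\le T$ we have $n^*w_i-1=u_1-\frac\delta2u_2\Delta_i$, where
\[
u_1=r^{\delta/2}\left\{1-\tfrac\delta2(r-1)\right\}-1,\qquad u_2=r^{1+\delta/2}.
\]
Both are $\FF_m$-measurable and always $\Ot(1)$. On $G_1$, we have $u_1=O((r-1)^2)=\Ot(a^{-2/3})$ and $u_2=1+\Ot(a^{-1/3})$. With all indices in the second stage,
\[
\sum_i\Delta_iZ_i=\frac1{t-1}\sum_{i\ne j}Z_i(Z_j^2-1)-\frac1{(t-1)(t-2)}\sum_{i,j,k\ \mathrm{distinct}}Z_iZ_jZ_k .
\]
The two sums are conditionally orthogonal. In the square of either, only pairs of terms with the same index set contribute. Therefore
\[
E\Bigl[\Bigl(\sum_i\Delta_iZ_i\Bigr)^2\Bigm|\FF_m\Bigr]=\frac{t(\kappa-1+\gamma^2)}{t-1}+\frac{6t}{(t-1)(t-2)} .
\]
On $G_1$ we have $tu_1^2=o(1)$, and $G_1^c$ contributes a negligible amount. It follows that
\begin{equation}\label{R2}
E[R_2^2]=\tfrac14\delta^2(\kappa-1+\gamma^2)+o(1).
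\end{equation}

\emph{Third stage.} Given $\FF_T$, the variable $R_3$ has mean zero and variance $D^2/(N-T)$, where
\[
D=\sum_{T<i\le N}(n^*w_i-1)=n^*-N-m\{(\sigma/s_2)^\delta-1\}-tu_1+\tfrac\delta2u_2t\Delta .
\]
Always $|D|\le\Ot(a)(2+\Delta)$ and $N-T\ge1$, so $E[R_3^2;G^c]$ is negligible by \eqref{bad}. On $G$, \eqref{Nexp} gives $D=-\frac\delta2(n^*-t)\Delta+D'$, with
\[
|D'|\le O(\ell^{-2})n^*|\Delta|+\Ot(a^{1/3})+m|(\sigma/s_2)^\delta-1| .
\]
Thus $E[D'^2;G]=O(n^*\ell^{-4})+\Ot(a^{2/3})=o(n^*/\ell)$. By \eqref{Delta}, \eqref{t}, \eqref{Nexp} and Minkowski's inequality,
\begin{equation}\label{R3}
E[R_3^2]\le\tfrac14\delta^2E[(n^*-t)\Delta^2;G_1]+o(1)=\tfrac14\delta^2(\kappa-1)(\rho^{-1}-1)+o(1).
\end{equation}
Since $R_3$ is orthogonal to $R_1+R_2$, the first claim follows from \eqref{R1}--\eqref{R3}.

It remains to prove the two exact identities. For $i\le m$, optional sampling lets us replace $S$ by $\sum_{j\le m+m'}Z_j$ in $E[w_iZ_iS]$. The variable $Z_i$ is independent of $w_i$ and the other terms of this sum, taken jointly. Hence $E[w_iZ_i]=0$ and $E[w_iZ_iS]=E[w_i]$. For $m<i\le T$, the same argument applies conditionally on $\FF_m$, with $S$ replaced by $\sum_{j\le T}Z_j$. For $T<i\le N$, it applies conditionally on $\FF_T$. Summing and using $\sum_iw_i=1$, we obtain $E[Y_0]=0$ and $E[Y_0S]=n^*$. Finally, $E[R_0]=E[Y_0]-E[S]=0$.
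\end{proof}

\begin{lemma}\label{Psi}
We have $\|\Psi-\beta(\gamma)\|_2=\Ot(L^{-1})$ and
\[
E[\Psi S]\le\beta'(\gamma)\left(\kappa-3-\tfrac32\gamma^2\right)-\tfrac12(\delta-1)\gamma\beta(\gamma)+o(1).
\]
\end{lemma}

\begin{proof}
Always $|\Psi|\le\Ot(1)$, so the event $|\tilde\mu-\mu|>2\sigma$ contributes negligibly to the expectations below. Condition on values of $X_1,\dots,X_g$ outside this event, and write $E'$ for the conditional expectation.

Let $W_i$, $g<i\le m$, be the projected observations, centered by $\mu$ and divided by $\sigma$. They are conditionally i.i.d. We have $W_i=Z_i$ if $|Z_i|\le L/(2\sigma)$, and always $W_iZ_i\ge0$ and $|W_i|\le\min\{|Z_i|,2L/\sigma\}$. Let $y$ be the average of the vectors $(W_i,W_i^2,W_i^3)$, and put $\bar y=E'[y]$ and $y^0=(0,1,\gamma)$. From $E[|Z_i|^3;|Z_i|>x]\le K/x$, we get $|\bar y-y^0|=\Ot(L^{-1})$ and
\begin{equation}\label{cov}
E'[W_iZ_i]=1+o(1),\qquad E'[W_i^2Z_i]=\gamma+o(1),\qquad0\le E'[W_i^3Z_i]\le\kappa .
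\end{equation}
The summands of $y$ are bounded by $\Ot(L^3)$, so
\begin{equation}\label{y4}
\left(E'|y-\bar y|^4\right)^{1/4}=\Ot(L^3m^{-1/2})=\Ot(a^{-11/60}).
\end{equation}

We have $\Psi=f(y)$ for a function $f$ bounded by $\Ot(1)$. On a ball about $y^0$ of fixed radius, the projections that define $s_0$ and $\hat\gamma$ are inactive, and
\[
f(y)=(y_2-y_1^2)^{(1-\delta)/2}\,\beta\left(\frac{y_3-3y_1y_2+2y_1^3}{(y_2-y_1^2)^{3/2}}\right).
\]
By \eqref{beta}, $\nabla f$ is bounded and $O(\ell)$-Lipschitz on this ball. Hence, for all $y$,
\[
|f(y)-\beta(\gamma)|\le\Ot(|y-y^0|),\qquad|f(y)-f(\bar y)-\nabla f(\bar y)\cdot(y-\bar y)|\le\Ot(|y-\bar y|^2).
\]
The first inequality and \eqref{y4} prove the first claim.

Since $\Psi$ is $\FF_m$-measurable, $E[\Psi S]=E[\Psi\sum_{i\le m}Z_i]$. The indices $i\le g$ contribute at most $\sqrt g\,\|\Psi-\beta(\gamma)\|_2=o(1)$. For the others, the second inequality, \eqref{y4} and the Cauchy--Schwarz inequality give
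\[
E'\Bigl[\Psi\sum_{g<i\le m}Z_i\Bigr]=\nabla f(\bar y)\cdot E'\left[(W_m,W_m^2,W_m^3)Z_m\right]+\Ot(L^6m^{-1/2}).
\]
The remainder is $\Ot(a^{-1/30})$. Moreover, $\nabla f(\bar y)=\nabla f(y^0)+o(1)$, and
\[
\nabla f(y^0)=\beta'(\gamma)\left(-3,-\tfrac32\gamma,1\right)-\tfrac12(\delta-1)\beta(\gamma)\,(0,1,0).
\]
The second claim now follows from \eqref{cov}. Because $\beta'\ge0$, the one-sided bound on $E'[W_i^3Z_i]$ is enough, and no uniform integrability of $Z_i^4$ is needed.
\end{proof}

By \eqref{id} and Lemma \ref{R0},
\[
\omega(F)=E[R_0^2]+2E[R_0\{\Psi-\beta(\gamma)\}]+E[\Psi^2]+2E[\Psi S].
\]
Lemmas \ref{R0} and \ref{Psi} now give Theorem \ref{upper}(ii).

\subsection{Proof of Theorem \ref{lower}}

In this subsection, $P$ and $E$ refer to the joint law in which $\theta$ has density $\pi$ and the observations are i.i.d.\ $F_\theta$ given $\theta$. Differentiating cumulants gives
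\begin{equation}\label{flow}
\partial\mu=\sigma^2,\qquad\partial\sigma=\tfrac12\gamma\sigma^2,\qquad\partial\gamma=\sigma\left(\kappa-3-\tfrac32\gamma^2\right).
\end{equation}
The assumptions on $\pi$ imply $E[q^2]<\infty$.

\begin{lemma}\label{parts}
If $E[\omega(F_\theta)]<\infty$, then $E[\omega(F_\theta)]=E[(R-q)^2]-E[q^2]$.
\end{lemma}

\begin{proof}
Fix a sample path with $N=n$. Its likelihood $p_\theta$ satisfies $\partial p_\theta=\sigma Sp_\theta$. Integration by parts in $\theta_1$ gives
\[
\int YSp_\theta\pi\,d\theta=\int\frac{\pi n^*}{\sigma^2}(\hat\mu-\mu)\,\partial p_\theta\,d\theta=\int(n^*-Yq)p_\theta\pi\,d\theta .
\]
Since $Y$, $S$ and $q$ are square integrable, we may integrate over the paths to get $E[YS]=E[n^*]-E[Yq]$. Wald's identity gives $E[Sq]=0$, so $E[Yq]=E[Rq]$. Now apply \eqref{id}.
\end{proof}

Let $\hat\sigma_n^2=n^{-1}\sum_{i\le n}(X_i-\bar X_n)^2$, and define
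\[
\xi_n=\sqrt n\,(\mu-\bar X_n)/\hat\sigma_n,\qquad\zeta_n=\sqrt n\,\{(\hat\sigma_n/\sigma)^\delta-1\}.
\]
Ratios with a zero denominator are set to zero. This affects only events whose probability tends to zero. Let $\Sigma(\theta)$ be the covariance matrix of $(Z_1,-\delta Z_1^2/2)$ under $F_\theta$. Its diagonal entries are $1$ and $v=\delta^2(\kappa-1)/4$, and its off-diagonal entry is $-\delta\gamma/2$. We need the following form of the Bernstein--von Mises theorem.

\begin{lemma}\label{bvm}
Let $\tau=\tau_a$ be finite stopping times tending to infinity in probability, and let $B_a$ be $\FF_\tau$-measurable random vectors. Then:
\begin{enumerate}
\item[(i)] $(\xi_\tau,\zeta_\tau)$ is tight, and the conditional distribution function of $\xi_\tau$ given $\FF_\tau$ converges uniformly, in probability, to the standard normal one.
\item[(ii)] In any weak limit $(\theta,B,\xi,\zeta)$ of $(\theta,B_a,\xi_\tau,\zeta_\tau)$, the law of $(\xi,\zeta)$ given $(\theta,B)$ is $N(0,\Sigma(\theta))$.
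\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat\theta_n$ maximize the likelihood over $\Theta$. Almost surely $\hat\theta_n\to\theta$, an interior point, and eventually $\mu(\hat\theta_n)=\bar X_n$ and $\sigma(\hat\theta_n)=\hat\sigma_n$. The posterior density of $z=\sqrt n(\theta-\hat\theta_n)$ is then proportional to
\[
\pi(\hat\theta_n+z/\sqrt n)\exp\left[-n\left\{\Lambda(\hat\theta_n+z/\sqrt n)-\Lambda(\hat\theta_n)-\nabla\Lambda(\hat\theta_n)\cdot z/\sqrt n\right\}\right].
\]
Since $\nu$ has at least three support points, $\nabla^2\Lambda$ is uniformly positive definite on $\Theta$. The displayed function therefore has a fixed Gaussian majorant. By dominated convergence, the posterior law of $z$ tends almost surely to $N(0,\{\nabla^2\Lambda(\theta)\}^{-1})$.

Now $\nabla\Lambda$ and $\nabla^2\Lambda$ are the mean and the covariance matrix of $(X_1,X_1^2)$. By the delta method, the bounded Lipschitz distance between the posterior law of $(\xi_n,\zeta_n)$ and $N(0,\Sigma(\hat\theta_n))$ tends to zero almost surely. The posterior given $\FF_\tau$ is the fixed-sample posterior evaluated at $n=\tau$, so this distance tends to zero in probability at $n=\tau$. This gives (i). For (ii), condition on $\FF_\tau$ in the expectation of a bounded Lipschitz function of $(\hat\theta_\tau,B_a,\xi_\tau,\zeta_\tau)$, and use $\hat\theta_\tau\to\theta$ in probability.
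\end{proof}

\begin{lemma}\label{core}
Suppose that $E[(R-q)^2]$ is bounded along a sequence $a\to\infty$. Then $N/n^*\to1$ in probability. Suppose also that $N$ is $\FF_T$-measurable for stopping times $T$ with $T/N\to\rho$ in probability. Then
\[
\liminf E[(R-q)^2]\ge E[U].
\]
If $\hat\mu=\bar X_N$, the right side can be replaced by $E[U+(q+\delta\gamma/2)^2]$.
\end{lemma}

\begin{proof}
\emph{Step 1: $N\to\infty$ in probability.} The variables $R$ are tight, and $\hat\mu-\mu=\sigma(R+S)/n^*$. Hence, for fixed $n$ and $\varepsilon>0$,
\[
\begin{split}
P(N=n)&\le P(N=n,\,|\hat\mu-\mu|\le\varepsilon)+o(1)\\
&\le E\Bigl[\sup_xP(|\mu-x|\le\varepsilon\mid\FF_n)\Bigr]+o(1).
\end{split}
\]
The posterior law of $\mu$ has no atoms, because $\partial\mu>0$. The last expectation therefore tends to zero with $\varepsilon$.

\emph{Step 2: tightness.} Put $\tilde n=a\hat\sigma_N^\delta$, and define the $\FF_N$-measurable variables
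\[
Q_a=\tilde n(\hat\mu-\bar X_N)/\hat\sigma_N,\qquad M_a=(N-\tilde n)/\sqrt N .
\]
From $R=(n^*/\sigma)\{\hat\mu-\bar X_N+(N/n^*-1)(\mu-\bar X_N)\}$ we obtain, when $\hat\sigma_N>0$, the exact identities
\begin{equation}\label{bilinear}
\left(\frac{\hat\sigma_N}{\sigma}\right)^{\delta-1}R=Q_a+(M_a+\zeta_N)\xi_N,\qquad M_a+\zeta_N=\frac{\tilde n}{n^*}\cdot\frac{N-n^*}{\sqrt N}.
\end{equation}
Since $\hat\sigma_N/\sigma\to1$ in probability, Lemma \ref{bvm}(i) shows that $Q_a+M_a\xi_N$ is tight. If $|M_a|>x^2$, the inequality $|Q_a+M_a\xi_N|\le x$ confines $\xi_N$ to an $\FF_N$-measurable interval of length at most $2/x$. By the same lemma,
\[
P(|M_a|>x^2)\le P(|Q_a+M_a\xi_N|>x)+1/x+o(1).
\]
Thus $M_a$ is tight, and so is $Q_a$. The second identity in \eqref{bilinear} now shows that $(N-n^*)/\sqrt N$ is tight, and hence $N/n^*\to1$ in probability.

\emph{Step 3: the effect of acceleration.} The variable $M_a'=(N-a\hat\sigma_T^\delta)/\sqrt N$ is $\FF_T$-measurable, and
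\[
\frac{N-n^*}{\sqrt N}=M_a'+\frac{n^*}{\sqrt{NT}}\,\zeta_T .
\]
The coefficient of $\zeta_T$ tends to $\rho^{-1/2}$ in probability, so $M_a'$ is tight. Choose a subsequence along which $E[(R-q)^2]$ tends to its lower limit and
\[
(\theta,Q_a,M_a,M_a',\xi_N,\zeta_N,\zeta_T)\ \overset{d}{\to}\ (\theta,Q,M,M',\xi,\zeta,\zeta').
\]
Then $M+\zeta=M'+\rho^{-1/2}\zeta'$. Apply Lemma \ref{bvm}(ii) at time $N$ and at time $T$. With expectations in $[0,\infty]$, it gives
\begin{equation}\label{rho}
E[M^2+v]=E[(M+\zeta)^2]=E[M'^2+v/\rho]\ge E[v]/\rho .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{bilinear}, $R-q$ converges in law to $Q-q+M\xi+\xi\zeta$. Given $(\theta,Q,M)$, the pair $(\xi,\zeta)$ is $N(0,\Sigma(\theta))$. The limit therefore has conditional mean $Q-q-\delta\gamma/2$ and conditional variance $M^2+v+\delta^2\gamma^2/4$. Fatou's lemma and \eqref{rho} yield
\[
\liminf E[(R-q)^2]\ge E[U]+E[(Q-q-\delta\gamma/2)^2].
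\]
This proves the general bound. For the sample mean, $Q=0$.
\end{proof}

To prove part (i), it suffices to consider a sequence along which $E[\omega(F_\theta)]$ is bounded above. For a procedure in $\mathcal A_\rho$, we may replace $T$ by $\lfloor\rho N\rfloor$. This is a stopping time because it is $\FF_T$-measurable and at least $T$. Since $N\to\infty$ in probability, we then have $T/N\to\rho$, and Lemmas \ref{parts} and \ref{core} give the result.

For part (ii), note that $\sigma$ is bounded away from $0$ and $\infty$ on $\Theta$. A family \eqref{family} that lies in $\CC$ therefore lies in $\CC[a]$ for all large $a$. Fix $\psi\in C^1[0,1]$, positive inside and zero at the endpoints, with $\int\psi^2=1$. Put $\psi_h(x)=h^{-1/2}\psi(x/h)$, so that
\[
\int\psi_h^2=1,\qquad\int\psi_h\psi_h'=0,\qquad\int\psi_h'^2=O(h^{-2}).
\]

For $K=3$, let $\nu$ be Lebesgue measure, $\Theta=[0,h]\times[-1,-\frac12]$ and $\pi=2\psi_h(\theta_1)^2$. Every $F_\theta$ is normal with $\frac12\le\sigma^2\le1$. Thus $U=\delta^2/(2\rho)$ and $E[q^2]=O(h^{-2})$. Letting $h\to\infty$ gives the bound.

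For the other cases, take $d\nu=x^{\alpha-1}dx$ on $(0,\infty)$, write $\lambda=-\theta_1$, and let
\[
\Theta=[-e^h,-1]\times[-2\varepsilon,-\varepsilon],\qquad\pi=(\varepsilon\lambda)^{-1}\psi_h(\log\lambda)^2 .
\]
As $\varepsilon\to0$, the moments of $F_\theta$ converge uniformly to those of the gamma law with shape $\alpha$ and rate $\lambda$, by dominated convergence. For that law,
\[
\lambda\sigma=\sqrt\alpha,\qquad\gamma=\gamma_0:=2/\sqrt\alpha,\qquad\kappa=\kappa_0:=3+6/\alpha .
\]
By \eqref{q}, with $\psi_h$ and $\psi_h'$ evaluated at $\log\lambda$,
\[
\psi_hq=\frac{\psi_h-2\psi_h'}{\lambda\sigma}+\frac{\delta-2}{2}\gamma\psi_h\ \longrightarrow\ \gamma_0\left(\frac{\delta-1}{2}\psi_h-\psi_h'\right)
\]
uniformly. Let $\varepsilon\to0$ and then $h\to\infty$. Since $\gamma_0^2=2(\kappa_0-3)/3$, the bound in part (i) tends to
\[
\frac{\delta^2(\kappa_0-1)}{4\rho}+\frac{\{\delta^2-(\delta-1)^2\}\gamma_0^2}{4}=\frac{\delta^2(\kappa_0-1)}{4\rho}+\frac{(2\delta-1)(\kappa_0-3)}{6}.
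\]
If $\kappa_0<K$, the family lies in $\CC_K$ for each $h$ and all small $\varepsilon$. Letting $\kappa_0\uparrow K$ proves the bound for $K>3$. If $\alpha=1$, the family lies in $\LL$ and $\kappa_0=9$. This completes the proof.

\subsection{Proof of Theorems \ref{main} and \ref{classical}}

We use the following facts from Eitan (2021, Theorems 4 and 5): every distribution with a log-concave density has
\begin{equation}\label{eitan}
\kappa\le9\qquad\text{and}\qquad|\gamma|\le2 .
\end{equation}

The lower bounds in Theorem \ref{main} are Theorem \ref{lower}(ii) with $\delta=1$. For the upper bounds, apply Theorem \ref{upper}(ii) to $\beta_K$, which satisfies \eqref{beta}. Since $\beta_K'\ge0$, we may replace $\kappa$ by $K$. Using $K-3=\frac32\gamma_K^2$, we obtain, uniformly over $\CC_K[a]$,
\[
\omega(F)\le\frac{K-1}{4\rho}+\frac{K-3}{6}+J(\gamma)+o(1),
\]
where
\[
J(\gamma)=(\gamma^2-\gamma_K^2)\left\{\tfrac14-3\beta_K'(\gamma)\right\}+\beta_K(\gamma)^2 .
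\]
If $|\gamma|\le\gamma_K$, then $\beta_K(\gamma)=\beta_K'(\gamma)=0$ and $J(\gamma)\le0$. If $|\gamma|>\gamma_K$, then $\beta_K(\gamma)^2\le\frac14(|\gamma|-\gamma_K)^2\le\frac14(\gamma^2-\gamma_K^2)$, and so
\[
J(\gamma)\le(\gamma^2-\gamma_K^2)\left\{\tfrac12-3\beta_K'(\gamma)\right\}.
\]
This is $O(\ell^{-1})$ for $|\gamma|<\gamma_K+\ell^{-1}$. It is negative for larger $|\gamma|$, where $\beta_K'=1/2$. Hence $\sup J\le o(1)$. As $\LL\subset\CC_9$ by \eqref{eitan}, Theorem \ref{main} follows.

For Theorem \ref{classical}(i), take any family \eqref{family} and prior $\pi$. When $\delta=1$ we have $\pi q=\partial(\pi/\sigma)$. Integration by parts and \eqref{flow} give $E[\gamma q]=-E[\kappa-3-\frac32\gamma^2]$. By Lemmas \ref{parts} and \ref{core},
\[
\liminf E[\omega(F_\theta)]\ge E\left[U+\gamma q+\frac{\gamma^2}4\right]=E\left[\frac{\kappa-1}{4\rho}+3-\kappa+2\gamma^2\right].
\]
A two-point law has $\gamma^2=\kappa-1$. Take one with $\kappa$ just below $K$, add a third atom of small mass to obtain $\nu$, and let $\Theta$ be a small square about the origin. The family then lies in $\CC_K$, and the bound can be made arbitrarily close to $(K-1)/(4\rho)+K+1$. For $\LL$, use the family of the preceding subsection with $\alpha=1$, and let $\varepsilon\to0$. Then $(\gamma,\kappa)\to(2,9)$, which gives $2/\rho+2$.

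For Theorem \ref{classical}(ii), let $m_a$ be the pilot size, and suppose that the maximum regret is bounded along a sequence. Since $\omega(F)\ge m_a-2a\sigma$ for each fixed normal $F$, we must have $m_a=o(a)$. Use the normal family and prior above with $h=1$. Lemmas \ref{parts} and \ref{core} give $N/n^*\to1$ in probability. For any $0<\rho'<1$, the stopping time $T=\max\{m_a,\lfloor\rho'N\rfloor\}$ determines $N$ and satisfies $T/N\to\rho'$. The same lemmas give $\liminf E[\omega(F_\theta)]\ge1/(2\rho')-E[q^2]$. Letting $\rho'\to0$ yields a contradiction.

\subsection{Proof of Theorem \ref{bounded}}

We first refine \eqref{eitan}, using the sign-change method of Eskenazis, Nayar and Tkocz (2018) and Eitan (2021).

\begin{lemma}\label{lc}
Every distribution with a log-concave density has $\kappa\le6+\frac34\gamma^2$.
\end{lemma}

\begin{proof}
By \eqref{eitan}, we may assume $|\gamma|<2$. Let $f$ be the standardized density. Choose $c_1,c_2>0$ with $c_1^2+c_2^2=1$ and $2(c_1^3-c_2^3)=\gamma$. Let $f_0$ be the density of $c_1(e_1-1)-c_2(e_2-1)$, where $e_1,e_2$ are independent standard exponential variables. Then $f$ and $f_0$ have the same moments up to order three.

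The function $\log f_0$ is affine on each of two complementary half-lines. Up to a null set, $\{f>f_0\}$ is therefore a union of at most two open intervals with disjoint closures. Let $p$ be the monic polynomial with simple roots at their finite endpoints. Then $p(f-f_0)$ has constant sign almost everywhere. If $\deg p\le3$, its integral is zero, and so $f=f_0$ almost everywhere. If $\deg p=4$, both intervals are bounded and $p(f-f_0)\le0$. In either case, $\kappa$ is at most the kurtosis of $f_0$. With $u=c_1c_2\le1/2$, this gives
\[
\kappa\le3+6(c_1^4+c_2^4)=9-12u^2,\qquad\gamma^2=4(1-3u^2-2u^3).
\]
Hence $\kappa-\frac34\gamma^2\le6-3u^2(1-2u)\le6$.
\end{proof}

With $\delta=2$ and $a=b^{-2}$, the definition \eqref{regret} reads
\begin{equation}\label{lagr}
\omega(F)=n^*\left\{b^{-2}E_F[(\hat\mu-\mu)^2]-1\right\}+E_F[N]-n^* .
\end{equation}
Under \eqref{mse} we have $E_F[N]-n^*\ge\omega(F)$. The lower bounds therefore follow from Theorem \ref{lower}(ii).

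For $\mathcal M(\rho,\beta,d)$ with $\beta(x)=x/2$, Theorem \ref{upper} gives, uniformly,
\[
E_F[N]-n^*=d+o(1),\qquad\omega(F)\le\frac{\kappa-1}{\rho}+\kappa-3-\frac34\gamma^2+o(1).
\]
The last expression is at most $(K-1)/\rho+K-3+o(1)$ on $\CC_K[a]$. By \eqref{eitan} and Lemma \ref{lc}, it is at most $8/\rho+3+o(1)$ on $\LL[a]$. If $d$ exceeds the relevant constant, the term in braces in \eqref{lagr} is negative throughout the class for all small $b$. This proves (iii). Letting $d$ decrease to that constant gives the upper bounds in (i) and (ii).

\section{Concluding Remarks}

We have found the second-order minimax cost of not knowing the variance when the population is restricted only by a kurtosis bound or by log-concavity, and its scale ranges over slowly expanding intervals. Outside the normal family, the choice of estimator matters at the same order as the choice of stopping rule. With a suitable estimator, three sampling operations do as well as any number.

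The results are asymptotic. The tuning sequences in Section 2 were chosen to keep the proofs short, and we make no claim about performance at moderate sample sizes. Two questions remain open here: (i) the exact oversampling constant in Theorem \ref{bounded}(ii) for $K>3$, where our bounds differ by $(K-3)/2$; and (ii) the corresponding minimax constants for fixed-width confidence intervals and for comparisons of several populations.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aras, G. and Woodroofe, M. (1993). Asymptotic expansions for the moments of a randomly stopped average. \emph{Ann. Statist.} 21, 503--519.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.

Chow, Y. S. and Martinsek, A. T. (1982). Bounded regret of a sequential procedure for estimation of the mean. \emph{Ann. Statist.} 10, 909--914.

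Chow, Y. S. and Yu, K. F. (1981). The performance of a sequential procedure for the estimation of the mean. \emph{Ann. Statist.} 9, 184--189.

Eitan, Y. (2021). The centered convex body whose marginals have the heaviest tails. arXiv:2110.14382.

Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Sharp comparison of moments and the log-concave moment problem. \emph{Adv. Math.} 334, 389--416.

Ghosh, M. and Mukhopadhyay, N. (1979). Sequential point estimation of the mean when the distribution is unspecified. \emph{Comm. Statist. A} 8, 637--652.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \emph{Ann. Statist.} 9, 1229--1238.

Hall, P. (1983). Sequential estimation saving sampling operations. \emph{J. Roy. Statist. Soc. B} 45, 219--223.

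Hickernell, F. J., Jiang, L., Liu, Y. and Owen, A. (2013). Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2012}. Springer. arXiv:1208.4318.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Hu, J. and Zhuang, Y. (2022). A broad and general sequential sampling scheme. arXiv:2207.07283.

Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 552--568.

Liu, W. and Wang, N. (2000). Asymptotic expansions for the moments of a randomly stopped average: extension and applications of a result of Aras and Woodroofe. \emph{Statist. Sinica} 10, 629--638.

Martinsek, A. T. (1983). Second order approximation to the risk of a sequential procedure. \emph{Ann. Statist.} 11, 827--836.

Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. \emph{J. Amer. Statist. Assoc.} 54, 594--612.

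Mukhopadhyay, N. (1996). An alternative formulation of accelerated sequential procedures with applications to parametric and nonparametric estimation. \emph{Sequential Anal.} 15, 253--269.

Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Okamoto, I., Amari, S. and Takeuchi, K. (1991). Asymptotic theory of sequential estimation: differential geometrical approach. \emph{Ann. Statist.} 19, 961--981.

Robbins, H. (1959). Sequential estimation of the mean of a normal population. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 235--245. Almqvist and Wiksell.

Starr, N. and Woodroofe, M. (1969). Remarks on sequential point estimation. \emph{Proc. Natl. Acad. Sci. USA} 63, 285--288.

Tahir, M. (1994). Asymptotically optimal sequential point estimation of the mean of an exponential family. \emph{Statist. Sinica} 4, 353--360.

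Takada, Y. (1992). A sequential procedure with asymptotically negative regret for estimating a normal mean. \emph{Ann. Statist.} 20, 562--569.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.} 18, 215--230.

Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.} 5, 984--995.

Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. \emph{Ann. Statist.} 13, 676--688.

\endgroup
\end{document}
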